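\documentclass[aps,raggedbottom,nobalancelastpage,amssymb,nofootinbib]{revtex4}
\usepackage{amsmath,amssymb,amsthm}

\def\be{\begin{equation}}
\def\ee{\end{equation}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Risk aversion and the limits of the second law in the Glosten-Milgrom model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the binary Glosten-Milgrom model with a risk-neutral market maker, the expected gain of informed traders is at most a temperature $T$ times a mutual information.
We determine how far this $2^{nd}$ law extends to a risk-averse market maker who carries her inventory and quotes utility-indifference prices.
For a smooth, increasing, concave utility on the real line, it fails for some priors unless the utility is affine on losses.
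It can be restored by raising the temperature if and only if marginal utility is bounded.
For exponential utility, we prove a law at the original temperature in which Shannon information is replaced by an information of Sibson-Tsallis type, whose index is set by the risk aversion.
A lower bound of the same order, uniform in the prior and the horizon, shows that this index is optimal.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Touzo, Marsili and Zagier \cite{Touzo} found that the Glosten-Milgrom market \cite{GM} has a temperature $T$, and that informed traders cannot expect to earn more than $T$ times the entropy of the binary asset value $Y$.
Carmier \cite{Carmier} extended this to every finite horizon, in the form $\E[G_n]\le TI(Y;X_{1:n})$, where $G_n$ is the gain and $X_{1:n}$ the sequence of orders.
Both results concern a risk-neutral market maker, and Ref.~\cite{Carmier} closes by asking, among other questions, what happens if she is risk-averse.
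The present paper answers that question.

One might expect the law to hold with room to spare, since a risk-averse market maker asks to be paid for her service.
But she also accumulates an inventory, and will pay to get rid of it.
We shall see that the second effect can exceed the thermodynamic bound by an arbitrarily large factor.
For a market maker who quotes indifference prices, our findings can be put as follows:
\begin{quote}\itshape
Shannon information bounds the gain, at some finite temperature, exactly when her marginal utility is bounded.
If her utility is exponential, the total gain is instead of the order of $T$ times a Tsallis entropy.
\end{quote}

Inventory effects on quotes are a classical subject \cite{HoStoll}, and risk aversion has been studied in sequential trading \cite{DL} and in repeated games \cite{DMF}.
Our pricing rule is the zero-utility-gain condition used in Kyle's model by Subrahmanyam \cite{Subra} and by \c{C}etin and Danilova \cite{CD}.
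The closest economic result is that of Back, Cocquemas, Ekren and Lioui \cite{BCEL}.
They show that informed profit increases with the dealers' risk aversion in a Gaussian Kyle model, and they identify the inventory mechanism described above.
Our contribution is to measure this effect against information, through matching bounds and a characterization of the utilities which obey a $2^{nd}$ law.
We are not aware of earlier results of this kind.
One ingredient of the proof is suggested by the equivalence, due to Chen and Pennock \cite{CP}, between exponential utility and Hanson's logarithmic scoring rule \cite{Hanson}.

Section \ref{sec:result} defines the model and states the results.
Section \ref{sec:exp} treats exponential utility, by reducing the upper bound to a single step and then to an entropic inequality.
Section \ref{sec:gen} treats general utilities.
Section \ref{sec:num} gives explicit violations of the Shannon bound, and Section \ref{sec:disc} discusses their meaning.

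\section{Notations and main results}
\label{sec:result}

We write $\bar x=1-x$ and $h(x)=-x\log x-\bar x\log\bar x$.
The asset value $Y\in\{0,1\}$ has prior $p(1)=\theta\in(0,1)$ and entropy $H(Y)=h(\theta)$.
At step $i$, one trader buys ($X_i=1$) or sells ($X_i=0$) one unit.
Independently of $Y$ and of the past, he is informed ($U_i=1$) with probability $\nu\in(0,1)$, in which case $X_i=Y$.
Otherwise $U_i=0$ and he tosses a fair coin. Set
\be
q=\frac{1+\nu}{2},\qquad r=\frac{\bar q}{q},\qquad \ell=\log\frac{q}{\bar q},\qquad T=\frac{1}{q\ell}=\frac{1+r}{\ell}.
\ee
This $T$ is the temperature of Ref.~\cite{Touzo}.
Probabilities and expectations given $Y=y$ are denoted by $P_y$ and $\E_y$.

Let $k_n=\sum_{i\le n}(2X_i-1)$ be the net number of buy orders.
By Bayes' rule, the posterior $\theta_n=p(Y=1|x_{1:n})$ has odds
\be
o_n=\theta_n/\bar\theta_n=o_0e^{\ell k_n},\qquad o_0=\theta/\bar\theta .
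\ee
Under $P_0$, $k_n$ is a simple random walk with drift $-\nu$.
It reaches level $k$ with probability $r^{\max(k,0)}$, and then spends on average $1/\nu$ steps there. Hence
\be
\label{eq:green}
\nu\sum_{i\ge0}P_0(k_i=k)=r^{\max(k,0)},
\ee
an identity which also underlies Section 3 of Ref.~\cite{Touzo}.

The market maker has a utility $u:\mathbb{R}\to\mathbb{R}$, always assumed concave and $C^1$ with $u'>0$.
She starts with no inventory, and her initial cash is normalized to zero.
After $n$ trades she holds cash $c_n$, and her wealth is $W_n=c_n-k_nY$.
She sets the ask $a_{n+1}$ and the bid $b_{n+1}$ so that, given the order, filling it leaves her expected utility unchanged:
\be
\label{eq:indiff}
\E[u(W_{n+1})|x_{1:n+1}]=\E[u(W_n)|x_{1:n+1}].
\ee
With $(c,k,o)=(c_n,k_n,o_n)$ and $(a,b)=(a_{n+1},b_{n+1})$, this reads
\begin{align}
u(c+a)-u(c)&=\frac{o}{r}\,\big[u(c-k)-u(c-k-1+a)\big],\label{eq:ask}\\
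u(c)-u(c-b)&=ro\,\big[u(c-k+1-b)-u(c-k)\big].\label{eq:bid}
\end{align}
By monotonicity each equation has a unique root, which lies in $(0,1)$.
Informed traders therefore profit from each of their trades, and the order flow and its temperature are the same for every $u$.
Since $\E[u(W_n)]=u(0)$, Jensen's inequality gives $\E[W_n]\ge0$.
The informed gain is
\be
G_n=\sum_{i=1}^n\mu_i,\qquad \mu_i=U_i\big(b_i(1-Y)+(1-a_i)Y\big),\qquad G=\lim_{n\to\infty}G_n .
\ee
The model is symmetric under the exchange of $Y$ with $\bar Y$, of buys with sells, and of $(a,b)$ with $(\bar b,\bar a)$.

A superscript $0$ refers to linear $u$.
In that case the quotes $a^0_{n+1}$ and $b^0_{n+1}$ have odds $o_n/r$ and $ro_n$, and Theorem 1 of Ref.~\cite{Carmier} states that
\be
\label{eq:carmier}
\E[G^0_n]\le TI(Y;X_{1:n})\qquad\text{for all $n$ and $\theta$.}
\ee
To state its replacement we need, for $0<\alpha<1$,
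\be
J_\alpha(Y;X_{1:n})=\frac{1}{1-\alpha}\Bigg[\sum_{x_{1:n}}\Big(\sum_yp(y)P_y(x_{1:n})^{1/\alpha}\Big)^{\alpha}-1\Bigg],
\qquad
S_\alpha(Y)=\frac{\theta^\alpha+\bar\theta^\alpha-1}{1-\alpha}.
\ee
Here $S_\alpha$ is the Tsallis entropy \cite{Tsallis}, and $\bar\alpha^{-1}\log(1+\bar\alpha J_\alpha)$ is Sibson's mutual information of order $1/\alpha$ \cite{Sibson}.
The limits as $\alpha\to1$ are $J_1=I$ and $S_1=H$.
Subadditivity of $x\mapsto x^\alpha$ gives $J_\alpha\le S_\alpha$.

\begin{theorem}
\label{th:exp}
Let $u(w)=-e^{-\gamma w}$ with $\gamma>0$, and let $\alpha=\ell/(\ell+\gamma)$. For all $n$ and $\theta$,
\be
\label{eq:main}
\boxed{\;T_-\,J_\alpha(Y;X_{1:n})\;\le\;\E[G_n]\;\le\;T\,J_\alpha(Y;X_{1:n})\;}
\ee
where $T_-=\dfrac{\nu r\gamma e^{-\gamma}}{2\ell(m-1)}$ and $m=qe^\gamma+\bar qe^{-\gamma}>1$.
Over an infinite horizon, the constants can be taken independent of $\gamma$:
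\be
\label{eq:infinite}
\frac{r^2}{8}\,TS_\alpha(Y)\le\E[G]\le TS_\alpha(Y).
\ee
\end{theorem}

As $\gamma\to0$, the upper bounds become those of Refs.~\cite{Carmier,Touzo}.
For $\gamma>0$, the lower bound shows that the index cannot be improved, whatever the temperature.

\begin{corollary}
\label{cor:index}
In the setting of Theorem \ref{th:exp}, let $0<\alpha'\le1$.
There is a finite $T'$ such that $\E[G_n]\le T'J_{\alpha'}(Y;X_{1:n})$ for all $n$ and $\theta$ if and only if $\alpha'\le\alpha$.
\end{corollary}
\begin{proof}
If $\alpha'\le\alpha$, the power mean inequality gives $(1-\alpha)J_\alpha\le(1-\alpha')J_{\alpha'}$, and Eq.~\eqref{eq:main} applies.
Conversely, such a bound implies $\E[G]\le T'S_{\alpha'}(Y)$.
As $\theta\to0$, $\E[G]$ is of order $\theta^\alpha$ by Eq.~\eqref{eq:infinite}, whereas $S_{\alpha'}(Y)/\theta^\alpha\to0$ if $\alpha'>\alpha$.
\end{proof}

The second theorem describes what remains of the Shannon law for an arbitrary utility.

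\begin{theorem}
\label{th:gen}
Let $u:\mathbb{R}\to\mathbb{R}$ be concave and $C^1$ with $u'>0$, and let $\kappa=u'(-\infty)/u'(0)\in[1,\infty]$.
\begin{enumerate}
\item[(i)] We have
\be
\liminf_{\theta\to0}\frac{\E[G]}{TH(Y)}\ge q+\bar q\kappa .
\ee
In particular, unless $u$ is affine on $(-\infty,0]$, the bound $\E[G_n]\le TI(Y;X_{1:n})$ fails for some $n$ and $\theta$.
\item[(ii)] There is a finite $T'=T'(\nu,u)$ such that $\E[G_n]\le T'I(Y;X_{1:n})$ for all $n$ and $\theta$ if and only if $\kappa<\infty$.
\item[(iii)] For all $n$ and $\theta$,
\be
\E[G_n]\le TI(Y;X_{1:n})+\frac{1-\nu}{2\nu}.
\ee
For each $\nu$, no smaller additive constant is valid for all $u$, $n$ and $\theta$.
\end{enumerate}
\end{theorem}

Finally, the Tsallis scale does not require risk aversion to be exactly constant.

\begin{corollary}
\label{cor:compare}
Suppose in addition that $u$ is $C^2$, and let $\gamma>0$ and $\alpha=\ell/(\ell+\gamma)$.
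If $-u''/u'\ge\gamma$ everywhere, then $\E[G]\ge r^2TS_\alpha(Y)/8$.
If $-u''/u'\le\gamma$ everywhere, then $\E[G_n]\le TI(Y;X_{1:n})+TJ_\alpha(Y;X_{1:n})$.
\end{corollary}

\section{Proof for exponential utility}
\label{sec:exp}

In this section $u(w)=-e^{-\gamma w}$ and $\delta=\ell+\gamma$, so that $\alpha=\ell/\delta$ and $\bar\alpha=\gamma/\delta$.
The quotes are governed by a tilted version of the posterior,
\be
\label{eq:tilt}
\pi_n(y)=p(y)\left(\frac{P_y(x_{1:n})}{Z_n}\right)^{1/\alpha},
\qquad
Z_n=\Big(\sum_yp(y)P_y(x_{1:n})^{1/\alpha}\Big)^\alpha .
\ee
We abbreviate $\pi_n(1)$ to $\pi_n$. Its odds are $o_0e^{\delta k_n}$. For $\pi\in[0,1]$, define
\be
\psi_\pi(x)=\log(\bar\pi+\pi e^x),\qquad
R(\pi)=\frac{\bar qe^{\alpha\psi_\pi(\delta)}+qe^{\alpha\psi_\pi(-\delta)}-1}{\bar\alpha}.
\ee
We compare the gain with the logarithmic score of the tilted posterior,
\be
\Lambda_n=\frac1\delta\log\frac{\pi_n(Y)}{p(Y)} .
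\ee
The comparison is made one step at a time, and separately for each value of the asset.

\begin{lemma}[L1]
\label{l1}
For every history $x_{1:n}$ and each $y\in\{0,1\}$,
\be
D_y:=\E_y\big[\mu_{n+1}-(\Lambda_{n+1}-\Lambda_n)\,\big|\,x_{1:n}\big]\le\frac{r+\bar\alpha}{\ell}\,R(\pi_n).
\ee
\end{lemma}

Proposition \ref{p1} below shows that both $\delta\,\E[\Lambda_n]$ and $\sum_{i<n}\E[R(\pi_i)]$ are at most $J_\alpha(Y;X_{1:n})$.
Since $\Lambda_0=0$, summing Lemma \ref{l1} over the steps gives
\be
\E[G_n]\le\E[\Lambda_n]+\frac{r+\bar\alpha}{\ell}\sum_{i=0}^{n-1}\E[R(\pi_i)]
\le\frac{\alpha+r+\bar\alpha}{\ell}\,J_\alpha(Y;X_{1:n})=TJ_\alpha(Y;X_{1:n}).
\ee
This is the upper bound in Eq.~\eqref{eq:main}.
The upper bound in Eq.~\eqref{eq:infinite} follows from $J_\alpha\le S_\alpha$ and monotone convergence.

\subsection{Tilted Bayesian inference}

\begin{proposition}[P1]
\label{p1}
The function $R$ is concave and nonnegative, with $R(0)=0$ and $R(\pi)=R(\bar\pi)$. Moreover,
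\be
\label{eq:chain}
J_\alpha(Y;X_{1:n})=\sum_{i=0}^{n-1}\sum_{x_{1:i}}Z_iR(\pi_i)\ge\sum_{i=0}^{n-1}\E[R(\pi_i)],
\qquad
J_\alpha(Y;X_{1:n})\ge\delta\,\E[\Lambda_n].
\ee
\end{proposition}
\begin{proof}
Let $\pi=\pi_i$. After a buy and after a sell, $Z_{i+1}/Z_i$ equals respectively
\be
\big(\pi q^{1/\alpha}+\bar\pi\bar q^{1/\alpha}\big)^\alpha=\bar qe^{\alpha\psi_\pi(\delta)}
\qquad\text{and}\qquad
\big(\pi\bar q^{1/\alpha}+\bar\pi q^{1/\alpha}\big)^\alpha=qe^{\alpha\psi_\pi(-\delta)}.
\ee
These two functions of $\pi$ are concave, are exchanged by $\pi\to\bar\pi$, and sum to $1$ at $\pi=0$.
This gives the properties of $R$.
It also shows that the two values of $Z_{i+1}$ sum to $Z_i(1+\bar\alpha R(\pi_i))$.
As $Z_0=1$, the identity in Eq.~\eqref{eq:chain} follows by telescoping.
The first inequality holds because $Z_i\ge p(x_{1:i})$, by the power mean inequality.
For the second, Eq.~\eqref{eq:tilt} gives
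\be
\E\big[e^{\bar\alpha\delta\Lambda_n}\big]
=\sum_{x_{1:n}}\sum_yp(y)P_y(x_{1:n})^{1/\alpha}Z_n^{1-1/\alpha}
=\sum_{x_{1:n}}Z_n=1+\bar\alpha J_\alpha(Y;X_{1:n}),
\ee
and we use $e^x\ge1+x$.
\end{proof}

\begin{proposition}[P2]
\label{p2}
With $\psi=\psi_{\pi_n}$, the quotes are
\be
\label{eq:quotes}
a_{n+1}=\frac{\psi(\delta)-\psi(\ell)}{\gamma}\in[\psi'(\ell),\psi'(\delta)],
\qquad
b_{n+1}=\frac{\psi(-\ell)-\psi(-\delta)}{\gamma}\in[\psi'(-\delta),\psi'(-\ell)].
\ee
\end{proposition}
\begin{proof}
The cash cancels from Eqs.~\eqref{eq:ask} and \eqref{eq:bid}.
With $\omega=o_ne^{\gamma k_n}=\pi_n/\bar\pi_n$, they become
$e^{\gamma a}=(1+\omega e^{\delta})/(1+\omega e^{\ell})$ and
$e^{\gamma b}=(1+\omega e^{-\ell})/(1+\omega e^{-\delta})$.
The inclusions follow from the convexity of $\psi$.
\end{proof}

\subsection{Entropic inequality}

Let $d(x\|z)=x\log(x/z)+\bar x\log(\bar x/\bar z)$ be the binary relative entropy.

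\begin{lemma}[L2]
\label{l2}
Let $\pi\in[0,1]$ and $z=\bar q+\nu\pi$. Then
\be
\nu\ell\,\frac{\pi\bar q}{\bar z}\le d(\bar q\|z)+r\big(h(z)-h(q)\big).
\ee
\end{lemma}

Averaging this inequality at $\pi=\theta$ and $\pi=\bar\theta$, with weights $\bar\theta$ and $\theta$, gives the entropic inequality of Ref.~\cite{Carmier}.
We need the stronger, one-sided form because $\pi_n$ is not the true posterior, so that this average is not available.

\begin{proof}
We must show that
\be
f(z)=d(\bar q\|z)+r\big(h(z)-h(q)\big)-\ell\bar q\,\frac{z-\bar q}{\bar z}
\ee
is nonnegative on $[\bar q,q]$. We have $f(\bar q)=0$, and $f(q)=0$ because $d(\bar q\|q)=\nu\ell$. Next,
\be
f'(z)=-\frac{\bar q}{z}+\frac{q}{\bar z}+r\log\frac{\bar z}{z}-\frac{\ell q\bar q}{\bar z^2},
\ee
so $f'(\bar q)=0$. In terms of $w=\bar z/z\in[r,1/r]$,
\be
\bar z^2f''(z)=g(w):=\bar qw^2+q-rw-2\ell q\bar q\Big(1+\frac1w\Big),
\qquad
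\frac{g'(w)}{\bar q}=2w-(1+r)+\frac{2\ell q}{w^2}.
\ee
The last expression is clearly positive for $w\ge1$.
For $r\le w\le1$ it is at least $\ell-(1-r)$, which is positive since $\ell=-\log r$.
Thus $\bar z^2f''(z)$ decreases with $z$, and there is $z_*\in[\bar q,q]$ such that $f$ is convex on $[\bar q,z_*]$ and concave on $[z_*,q]$.
On the first interval, $f\ge0$ because $f(\bar q)=f'(\bar q)=0$.
On the second, $f$ is concave and nonnegative at both ends.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l1}]
Drop the time indices and set $A=\psi(\delta)/\delta$ and $B=-\psi(-\delta)/\delta$.
The increment of $\Lambda$ is $Y-A$ after a buy and $B-Y$ after a sell. Introduce
\be
s=a-\frac{\psi(\ell)}{\ell},\qquad t=-\frac{\psi(-\ell)}{\ell}-b .
\ee
By Proposition \ref{p2},
\be
\label{eq:AB}
A=a-\alpha s=\frac{\psi(\ell)}{\ell}+\bar\alpha s,\qquad
B=b+\alpha t=-\frac{\psi(-\ell)}{\ell}-\bar\alpha t .
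\ee
Using $q=\bar q+\nu$, we obtain
\be
\begin{aligned}
D_0&=\nu b-qB+\bar qA=\bar q(A-B)-\nu\alpha t,\\
D_1&=\nu(1-a)-q(1-A)+\bar q(1-B)=\bar q(A-B)-\nu\alpha s .
\end{aligned}
\ee
The substitution $\pi\to\bar\pi$ replaces $\psi(x)$ by $x+\psi(-x)$.
It therefore exchanges $s$ with $t$ and $D_0$ with $D_1$, and it preserves $R$.
We may thus assume $t\le s$. Then $D_1\le D_0$, and it suffices to bound $D_0$.

Let $z=\bar q+\nu\pi$ and $V=zs+\bar zt$. Direct computation gives
\be
\label{eq:zid}
z=\bar qe^{\psi(\ell)},\qquad \bar z=qe^{\psi(-\ell)},\qquad
a\ge\psi'(\ell)=\frac{\pi q}{z},\qquad b\le\psi'(-\ell)=\frac{\pi\bar q}{\bar z}.
\ee
In particular $za-\bar zb\ge\nu\pi=z-\bar q$, so that
\be
\label{eq:V1}
\ell V\ge\ell(z-\bar q)-z\log\frac{z}{\bar q}-\bar z\log\frac{\bar z}{q}=h(z)-h(q).
\ee
Also $\bar qs+qt\le V$, since $z\ge\bar q$ and $s\ge t$.
Equations \eqref{eq:AB} and \eqref{eq:zid}, Lemma \ref{l2} and Eq.~\eqref{eq:V1} now yield
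\be
\ell D_0=\nu\ell b-d(\bar q\|z)+\bar\alpha\ell(\bar qs+qt)
\le r\big(h(z)-h(q)\big)+\bar\alpha\ell V\le(r+\bar\alpha)\,\ell V .
\ee
Finally $\ell V\le R(\pi)$, because
\be
1+\bar\alpha R(\pi)=\bar qe^{\ell A}+qe^{-\ell B}=ze^{\bar\alpha\ell s}+\bar ze^{\bar\alpha\ell t}\ge1+\bar\alpha\ell V .
\ee
This proves the lemma.
\end{proof}

\subsection{Lower bounds}
\label{subsec:lower}

We begin with a finite horizon.
Proposition \ref{p2} gives $b_{i+1}\ge e^{-\delta}\pi_i$ and $1-a_{i+1}\ge e^{-\delta}\bar\pi_i$.
By Eq.~\eqref{eq:tilt}, $P_y(x_{1:i})=Z_i\,(\pi_i(y)/p(y))^\alpha\ge Z_i\pi_i(y)$. Hence
\be
\E[\mu_{i+1}]=\nu\sum_{x_{1:i}}\big[\theta P_1(x_{1:i})(1-a_{i+1})+\bar\theta P_0(x_{1:i})b_{i+1}\big]
\ge\nu e^{-\delta}\sum_{x_{1:i}}Z_i\pi_i\bar\pi_i .
\ee
By concavity and symmetry, $R(\pi)\le R'(0)\min(\pi,\bar\pi)\le2R'(0)\pi\bar\pi$, where
\be
R'(0)=\frac{\alpha}{\bar\alpha}\big(\bar qe^\delta+qe^{-\delta}-1\big)=\frac{\ell(m-1)}{\gamma}.
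\ee
Summing over $i<n$ and using the identity in Eq.~\eqref{eq:chain} gives the lower bound in Eq.~\eqref{eq:main}.

For the infinite horizon, assume by symmetry that $\theta\le1/2$, so that $\theta\le o_0\le1$.
By Proposition \ref{p2}, the bid posted when $k_i=k$ is
\be
\label{eq:bk}
b(k)=\frac1\gamma\int_0^\gamma\frac{o_0e^{(k-1)\delta+x}}{1+o_0e^{(k-1)\delta+x}}\,dx
\ge\frac{o_0e^{(k-1)\delta}}{1+o_0e^{(k-1)\delta}}
\ge\frac12\min\big(1,o_0e^{(k-1)\delta}\big).
\ee
We keep only the gain made when $Y=0$ and $k\ge2$, use Eq.~\eqref{eq:green}, and compare the $k$-th term with an integral over $[k-2,k-1]$:
\be
\label{eq:lowsum}
\E[G]\ge\bar\theta\sum_{k\ge2}r^kb(k)
\ge\frac{r^2}{4}\int_0^\infty e^{-\ell x}\min\big(1,o_0e^{\delta x}\big)\,dx
=\frac{r^2}{4\ell}\,\frac{o_0^\alpha-\alpha o_0}{\bar\alpha}.
\ee
The function $x^\alpha-\alpha x$ increases on $[0,1]$, and $\bar\theta^\alpha\le1-\alpha\theta$.
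Thus $o_0^\alpha-\alpha o_0\ge\theta^\alpha-\alpha\theta\ge\bar\alpha S_\alpha(Y)$.
Since $1/\ell\ge T/2$, the proof of Theorem \ref{th:exp} is complete.

\section{Proof for general utility}
\label{sec:gen}

\subsection{Comparison of quotes}

For general $u$, the quotes depend on the cash and hence on the whole order sequence.
Two elementary properties will replace the explicit formulas.

\begin{proposition}[P3]
\label{p3}
In the state $(c,k,o)$, the quotes satisfy
\be
\frac{a}{\bar a}=\frac{o}{r}\,\frac{u'(\xi_1)}{u'(\xi_0)},\qquad
\frac{b}{\bar b}=ro\,\frac{u'(\zeta_1)}{u'(\zeta_0)}
\ee
for some $\xi_0\in[c,c+a]$, $\xi_1\in[c-k-1,c-k]$, $\zeta_0\in[c-b,c]$ and $\zeta_1\in[c-k,c-k+1]$.
In particular, $a\ge a^0$ if $k\ge0$, and $b\le b^0$ if $k\le0$.
\end{proposition}
\begin{proof}
Apply the mean value theorem to both sides of Eqs.~\eqref{eq:ask} and \eqref{eq:bid}.
The last claim holds because $u'$ is nonincreasing, with $\xi_1\le\xi_0$ when $k\ge0$ and $\zeta_1\ge\zeta_0$ when $k\le0$.
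\end{proof}

\begin{proposition}[P4]
\label{p4}
If $X_i=1$, then $b_{i+1}\ge ra_i$. Consequently, on every trajectory,
\be
\max_{i\le N}|c_i|\le\frac1r\sum_{i=0}^{N}b_{i+1}.
\ee
\end{proposition}
\begin{proof}
Let $(c,k,o)$ be the state before the buy order, and let $a=a_i$ and $b=b_{i+1}$.
We may assume $b\le a$. The new state is $(c+a,k+1,o/r)$.
Using in turn concavity, Eq.~\eqref{eq:bid}, and Eq.~\eqref{eq:ask} together with $b\le a$, we get
\be
\begin{aligned}
\frac ba\big[u(c+a)-u(c)\big]&\ge u(c+a)-u(c+a-b)\\
&=o\big[u(c-k+a-b)-u(c-k-1+a)\big]\ge r\big[u(c+a)-u(c)\big].
\end{aligned}
\ee
Thus $b\ge ra$.
The cash received up to step $N$ is therefore at most $r^{-1}\sum_{i=1}^Nb_{i+1}$, while the cash paid out is at most $\sum_{i=1}^Nb_i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:gen}(iii)]
By Proposition \ref{p3}, $b_{i+1}\le b^0_{i+1}+\mathbf 1\{k_i\ge1\}$.
Equation \eqref{eq:green} and symmetry give, for both values of $y$,
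\be
\label{eq:add}
\E_y[G_n]\le\E_y[G_n^0]+\sum_{k\ge1}r^k=\E_y[G_n^0]+\frac{1-\nu}{2\nu}.
\ee
The bound follows from Eq.~\eqref{eq:carmier}.
If it held with a constant $C$, we would have $\E[G]\le Th(\theta)+C$ for all $u$ and $\theta$.
Take exponential utility and let $\gamma\to\infty$ at fixed $\theta$.
By Eq.~\eqref{eq:bk}, $b(k)\to1$ for each $k\ge1$, so Fatou's lemma gives $\bar\theta\sum_{k\ge1}r^k\le Th(\theta)+C$.
It remains to let $\theta\to0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:compare}]
This is a comparison in the manner of Pratt \cite{Pratt}.
The bid solves $\Gamma_u(b)=1/(ro)$, where
\be
\Gamma_u(b)=\int_{c-k}^{c-k+1-b}u'(w)\,dw\Big/\int_{c-b}^{c}u'(w)\,dw
\ee
is strictly decreasing on $(0,1)$.
For $k\ge1$, the first interval lies to the left of the second.
If $-u''/u'\ge\gamma$, then $u'(w)e^{\gamma w}$ is nonincreasing, so $\Gamma_u$ is at least its value for exponential utility.
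The bid is then at least $b(k)$ for all $k\ge1$, and Eq.~\eqref{eq:lowsum} applies unchanged.

If $-u''/u'\le\gamma$, the same argument shows that the bid is at most $b(k)$ for $k\ge1$.
By Proposition \ref{p3}, it is at most $b^0+b(k)$ for every $k$.
The symmetric statement holds for $1-a$, and we add the upper bounds in Eqs.~\eqref{eq:carmier} and \eqref{eq:main}.
\end{proof}

\subsection{Lower bound for small priors}

We now prove Theorem \ref{th:gen}(i).
Since $\bar\theta P_0(x_{1:i})=\theta P_1(x_{1:i})/o_i$, both parts of the gain can be written as expectations under $P_1$. For every $N$,
\be
\label{eq:com}
\E[G]\ge\nu\theta\,\E_1[\Sigma],\qquad
\Sigma=\sum_{i=0}^N\Big(1-a_{i+1}+\frac{b_{i+1}}{o_i}\Big)\ge0 .
\ee
Fix $\eta\in(0,1/2)$, and set $L=-\log o_0$ and $N=\lfloor(1-\eta)L/(\nu\ell)\rfloor$.
All limits below are taken as $\theta\to0$.
Let $\Omega$ be the event that $|k_i-\nu i|\le\eta\nu N$ for all $i\le N$.
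Kolmogorov's maximal inequality gives $P_1(\Omega)\to1$. On $\Omega$,
\be
o_i\le e^{-\eta^2L}\quad(0\le i\le N),\qquad k_i\ge\eta\nu N\quad(2\eta N\le i\le N).
\ee
We distinguish two kinds of trajectories in $\Omega$.

If $\sum_{i=0}^Nb_{i+1}>r\eta$, then $\Sigma/N\ge r\eta e^{\eta^2L}/N$, which tends to infinity.

Otherwise, $b_{i+1}\le\eta$ and, by Proposition \ref{p4}, $|c_i|\le\eta$ for all $i\le N$.
Proposition \ref{p3} then gives
\be
\frac{b_{i+1}}{o_i}\ge(1-\eta)\,r\,\frac{u'(2-\eta\nu N)}{u'(-2\eta)}\quad(2\eta N\le i\le N),
\qquad
a_{i+1}\le\frac{e^{-\eta^2L}}{r}\,\frac{u'(-\infty)}{u'(2)}\quad(0\le i\le N).
\ee
The bound on the ask is needed only when $\kappa<\infty$, and it then tends to zero.

These estimates do not depend on the trajectory. Whether or not $\kappa$ is finite, they show that
\be
\liminf_{\theta\to0}\ \min_\Omega\frac{\Sigma}{N}\ge1+(1-2\eta)(1-\eta)\,r\,\frac{u'(-\infty)}{u'(-2\eta)} .
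\ee
Insert this in Eq.~\eqref{eq:com}, use $\nu\theta N/H(Y)\to(1-\eta)/\ell$, and let $\eta\to0$. We obtain
\be
\liminf_{\theta\to0}\frac{\E[G]}{H(Y)}\ge\frac{1+r\kappa}{\ell}=T(q+\bar q\kappa).
\ee
A bound $\E[G_n]\le T'I(Y;X_{1:n})$ valid for all $n$ and $\theta$ implies $\E[G]\le T'H(Y)$, and so requires $T'\ge T(q+\bar q\kappa)$.
As $\kappa=1$ only if $u$ is affine on $(-\infty,0]$, this proves (i).
It also proves the ``only if'' part of (ii).

\subsection{Bounded marginal utility}

It remains to prove the ``if'' part of Theorem \ref{th:gen}(ii).
Assume $\kappa<\infty$, $n\ge1$ and, by symmetry, $\theta\le1/2$.
The letter $C$ denotes constants which depend only on $\nu$ and $u$.
By Eq.~\eqref{eq:carmier}, it suffices to show that $\E[G_n]\le C\,\E[G_n^0]$.
The difficulty is that $u'$ may tend to zero at $+\infty$, so the ratios in Proposition \ref{p3} are controlled only while the cash stays bounded above.

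Set $N=1+\lfloor\ell^{-1}\log(1/o_0)\rfloor$, so that $r^N\le o_0\le2\theta$.
For $i<N$ we have $o_i\le1$ on every trajectory, hence $1-a^0_{i+1}\ge\bar q$. Therefore
\be
\label{eq:G0low}
\E[G_n^0]\ge\nu\bar q\,\theta\min(n,N).
\ee
Together with Eq.~\eqref{eq:add}, this gives $\theta\,\E_1[G_n]\le C\,\E[G^0_n]$.

To treat $Y=0$, let $\tau=\inf\{i:c_i>1\}$ and $M=u'(-\infty)/u'(2)\in[1,\infty)$.
For $i<\tau$, Proposition \ref{p3} gives
\be
\label{eq:before}
b_{i+1}\le Mb^0_{i+1},\qquad a_{i+1}\le Ma^0_{i+1}\le\frac Mr\min(1,o_i).
\ee

\begin{proposition}[P5]
\label{p5}
If $\kappa<\infty$ and $\theta\le1/2$, then $P_0(\tau<\infty)\le C\theta$.
\end{proposition}
\begin{proof}
Let $\Xi=\sum_{i\ge0}\min(1,o_i)$.
If $\tau<\infty$, then $1<c_\tau\le M\Xi/r$ by Eq.~\eqref{eq:before}.
By Markov's inequality, it is enough to show that $\E_0[\Xi^2]\le C\theta$.
For $j\ge i$ we have $\min(1,o_j)\le\sqrt{o_j}$ and $\E_0[\sqrt{o_j}\,|x_{1:i}]=\rho^{j-i}\sqrt{o_i}$, with $\rho=2\sqrt{q\bar q}<1$.
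Write $v_k=o_0r^{-k}$, and use Eq.~\eqref{eq:green} with $r^{\max(k,0)}\le r^k=o_0/v_k$:
\be
\E_0[\Xi^2]\le\frac{2}{1-\rho}\sum_{i\ge0}\E_0\big[\min(1,o_i)\sqrt{o_i}\big]
\le\frac{2o_0}{\nu(1-\rho)}\sum_{k\in\mathbb Z}\min\big(v_k^{-1/2},v_k^{1/2}\big).
\ee
The last sum is at most $2/(1-\sqrt r)$.
\end{proof}

By Eq.~\eqref{eq:before} and Proposition \ref{p3}, $b_{i+1}\le Mb^0_{i+1}+\mathbf 1\{\tau\le i,\ k_i\ge1\}$ for all $i$. Hence
\be
\E_0[G_n]\le M\,\E_0[G_n^0]+Q,\qquad Q=\nu\sum_{i=0}^{n-1}P_0(\tau\le i,\ k_i\ge1).
\ee
Proposition \ref{p5} gives $Q\le C\theta n$.
In addition, by the strong Markov property and Eq.~\eqref{eq:green}, level $k$ contributes at most $\min(P_0(\tau<\infty),r^k)$ to $Q$. Thus
\be
Q\le NP_0(\tau<\infty)+\sum_{k>N}r^k\le C\theta N .
\ee
By Eq.~\eqref{eq:G0low}, $Q\le C\,\E[G_n^0]$.
It follows that $\bar\theta\,\E_0[G_n]\le C\,\E[G_n^0]$, which completes the proof of Theorem \ref{th:gen}.

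\section{Numerical results}
\label{sec:num}

The following illustrations use exponential utility. They come from explicit formulas and involve no simulation.

\subsection{Size of the violation}

Take $\nu=0.2$, $\gamma=\log2$ and $\theta=1/(1+3^j)$ with $j\ge1$ an integer.
Then $r=2/3$, $e^\delta=3$, $T\approx4.11$ and $\alpha\approx0.369$.
Equation \eqref{eq:bk} gives $b(j)\ge1/4$, $b(j+1)\ge1/2$, and $b(k)\ge3/4$ for $k\ge j+2$. By Eq.~\eqref{eq:green},
\be
\label{eq:example}
\E[G]\ge\bar\theta\,r^j\Big(\frac14+\frac r2+\frac{3r^2}{4(1-r)}\Big)=\frac{19}{12}\,\bar\theta\Big(\frac23\Big)^j .
\ee
The table compares this lower bound, rounded down, with the Shannon and Tsallis expressions, rounded up.
\begin{center}
\begin{tabular}{c|c|c|c}
$\theta$ & $\;TH(Y)\;$ & \;Eq.~\eqref{eq:example}\; & $\;TS_\alpha(Y)\;$\\ \hline
$1/82$ & $0.271$ & $0.308$ & $1.26$\\
$1/6562$ & $0.00614$ & $0.0617$ & $0.254$\\
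$1/531442$ & $0.000110$ & $0.0122$ & $0.0503$
\end{tabular}
\end{center}

\subsection{Short horizons}

Fix $n$ and let $\theta\to0$. On each trajectory, Proposition \ref{p2} gives $a_{i+1}\to0$ and
$b_{i+1}/\theta\to re^{\delta k_i}(1-e^{-\gamma})/\gamma$.
Moreover $\E_0[e^{\delta k_i}]=m^i$, and $I(Y;X_{1:n})/\theta$ tends to the relative entropy of $P_1$ with respect to $P_0$ on $n$ orders, which is $n\nu\ell$. Hence
\be
\lim_{\theta\to0}\frac{\E[G_n]}{TI(Y;X_{1:n})}
=q+\bar q\,\frac{1-e^{-\gamma}}{\gamma}\,\frac1n\sum_{i=0}^{n-1}m^i
>q+\bar q\,e^{\gamma(\nu(n-1)-1)/2}.
\ee
The inequality uses $(1-e^{-\gamma})/\gamma>e^{-\gamma/2}$, $m\ge e^{\nu\gamma}$ and the arithmetic-geometric mean inequality.
So for every $\gamma>0$, the Shannon bound fails for small priors as soon as $n\ge1+1/\nu$.
For $\nu=0.2$, six trades suffice. The limiting ratio grows exponentially with $n$.

At $n=1$, the same expansion shows that $\E[G_1]/J_\alpha(Y;X_1)\to\nu[1+r(1-e^{-\gamma})/\gamma]/R'(0)$, and this limit tends to $T$ as $\gamma\to0$.
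For each $\nu$, $T$ is therefore the smallest constant in the upper bound of Eq.~\eqref{eq:main} which is valid for all $\gamma$.

\section{Discussion}
\label{sec:disc}

We have shown that, under indifference pricing, the Shannon form of the $2^{nd}$ law holds at some finite temperature exactly when marginal utility is bounded.
Exponential utility preserves the temperature and changes the entropy.
The results depend on each other as follows:
\be
(P2,\ L2)\Rightarrow L1,\qquad (P1,\ P2,\ L1)\Rightarrow\text{Theorem \ref{th:exp}},\qquad
(P2\text{--}P5,\ \text{Eq.~\eqref{eq:carmier}})\Rightarrow\text{Theorem \ref{th:gen}}.
\ee

The index $\alpha$ has a simple interpretation.
Suppose that $\theta$ is small and $Y=0$.
Each net buy order moves the log-odds of the market maker's belief by $\ell$, but moves the log-odds of her valuation $\pi_n$ by $\ell+\gamma$.
Noise traders thus bring the price to order one after about $k=\log(1/\theta)/(\ell+\gamma)$ net purchases.
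This happens with probability $e^{-\ell k}=\theta^\alpha$, much larger than the risk-neutral value $\theta$.

During such an excursion, the market maker still believes that the asset is probably worthless.
The excess gain is a risk premium, and it is visible from public data. To see this, write
\be
\E[\mu_{i+1}|x_{1:i}]=\nu\big[2\theta_i\bar\theta_i+\theta_i(\theta_i-a_{i+1})+\bar\theta_i(b_{i+1}-\theta_i)\big].
\ee
Pinsker's inequality gives $I(Y;X_{i+1}|x_{1:i})\ge2\nu^2\theta_i\bar\theta_i$. Hence, for every $u$,
\be
\E[G_n]\le\frac1\nu I(Y;X_{1:n})+\nu\sum_{i=0}^{n-1}\E\big[\max(0,\ \theta_i-a_{i+1},\ b_{i+1}-\theta_i)\big].
\ee
The maximum is the best expected profit per unit available at the posted quotes to someone who has only watched the orders.
Reading the $2^{nd}$ law as ``no gain without private information'' thus relies on the market maker's preferences.

Our results are restricted to a binary asset, to traders who do not act strategically, and to the pricing rule \eqref{eq:indiff}.
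Within this setting, we have not determined the best constants in Eq.~\eqref{eq:main} at fixed $\gamma$, nor whether Theorem \ref{th:gen}(i) is always an equality.
It would also be interesting to let uninformed speculators compete for the risk premium, and to find how much risk they must be able to bear for the Shannon law to return.

\end{document}
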